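\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{{\bf 1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\M}{{\bf M}}
\newcommand{\V}{{\bf V}}
\newcommand{\X}{{\bf X}}

\begin{document}

\begin{center}
{\Large \bf A sharp lower bound and designs of period five for two blocks with positive nearest neighbour correlation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent
ABSTRACT

{\small
Suppose that $t$ treatments are compared in two complete blocks, each arranged in a line, and that adjacent errors have nominal correlation $\rho$, with no correlation at longer lags. We study the minimax D-criterion of Mann, Edwards and Zhou for the modified generalized least squares estimator and the multiplicative covariance neighbourhood. For all $0<\rho\le 1/2$ and $t\ge4$ we prove a lower bound on the loss that is sharp up to an absolute constant factor. It gives the limit of the $t$th root of the minimax loss in closed form. For $t\equiv4 \pmod 5$, an explicit design of period five has efficiency at least $1/(1+8\rho^2/t)$. It is exactly optimal when, in addition, $t$ exceeds a threshold depending on $\rho$, and we then find all the optimal designs. The main step is an extremal inequality for a determinant associated with the union of two Hamiltonian paths.
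}

\section{Introduction}

Consider an experiment with $t$ treatments and two complete blocks,
\begin{equation}
{\bf y}_j=\X_j\bmu+\beta_j\one+\boldsymbol{\epsilon}_j,\qquad j=1,2,
\label{model}
\end{equation}
where $\bmu$ contains the treatment means, $\beta_1=-\beta_2$ are fixed block effects and $\one$ is a vector of ones. The runs of a block follow one another in time or along a row of plots, and the permutation matrix $\X_j$ records their order. The blocks are independent. The nominal covariance matrix of $\boldsymbol{\epsilon}_j$ is $\sigma^2\V$, where $\V$ has ones on the diagonal, $\rho$ next to the diagonal and zeros elsewhere. This is the first order nearest neighbour (NN) process. We assume $0<\rho\le1/2$, which covers every positive $\rho$ for which $\V$ is a correlation matrix for all $t$.

Block designs for correlated errors have been studied by Williams (1952), Kiefer and Wynn (1981), Kunert (1987), Martin and Eccleston (1991) and Uddin and Morgan (1997), among others. Their optimality results rest mainly on some form of neighbour balance. With complete linear blocks, making every pair of treatments adjacent takes at least $t/2$ blocks, so balance is unavailable in (\ref{model}) when $t>4$.

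Minimax designs over a neighbourhood of covariance matrices were developed for field experiments by Wiens and Zhou (2008) and Ou and Zhou (2009), and for blocks by Mann, Edwards and Zhou (2016). The last paper is the closest to ours. It determines a D-optimal robust design for the least squares estimator (LSE). For the modified generalized least squares estimator (MGLSE), it proves under geometric correlation that two identical blocks are not optimal when $t>3$, and it finds designs by computer. Its Example 1 solves (\ref{model}) for $t=7$ and $\rho=0.15$ by enumeration. This leaves open how small the loss of the MGLSE can be for general $t$, and what the best designs look like.

We answer these questions for (\ref{model}) and the multiplicative neighbourhood. The minimax loss is determined within an absolute constant factor for all $t\ge4$, and the optimal designs are determined exactly for large $t\equiv4\pmod5$. If the first block is in natural order, one of them has second block
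$$2,4,1,3,\ 5,\ 7,9,6,8,\ 10,\ 12,14,11,13,\ \ldots.$$
We know of no earlier exact solution of this problem for an infinite family of $t$.

Section 2 expresses the loss through a graph. Section 3 bounds the relevant determinant over all such graphs. Section 4 gives the designs, their optimality properties and examples, and Section 5 lists what remains open. The proofs are collected in the Appendix.

\section{Design criterion and neighbour graph}

\subsection{Minimax criterion}

The MGLSE $\hat{\bmu}_M$ is the generalized least squares estimator computed with the nominal covariance. In the multiplicative neighbourhood of size $\alpha\ge0$, the true covariance matrix of each block may be any ${\bf B}$ with $0\le{\bf B}\le(1+\alpha)\sigma^2\V$ in the positive semi-definite order. This is the case ${\bf K}={\bf R}_{j0}$ of Mann, Edwards and Zhou (2016). As in their Theorem 1, the largest determinant of $Cov(\hat{\bmu}_M)$ for a design $\X=(\X_1,\X_2)$ is
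$$\phi_D(\X)=(1+\alpha)^t\det Cov_0(\hat{\bmu}_M),$$
where $Cov_0$ refers to the nominal model. A D-optimal robust design minimizes $\phi_D$. We use their efficiency $\mbox{Eff}(\X)=\min_{\X'}\phi_D(\X')/\phi_D(\X)$, in which no $t$th root is taken.

\subsection{Neighbour graph}

The {\it neighbour graph} $H$ of a design has the treatments as vertices, and one edge for each pair of adjacent runs in a block. It is a union of two Hamiltonian paths and may have double edges. Let ${\bf A}_H$ be its adjacency matrix, and put
$$z=2/\rho\ge4,\qquad \M_H=z{\bf I}+{\bf A}_H.$$

\begin{theorem}
For every design in model (\ref{model}),
\begin{equation}
\phi_D(\X)=\frac{(1+\alpha)^t\sigma^{2t}(\det\V)^2\,\one^\top\V^{-1}\one}
{2\rho^{\,t-1}\,\det\M_H\ \one^\top\M_H^{-1}\one}.
\label{loss}
\end{equation}
\end{theorem}

The factor $\one^\top\M_H^{-1}\one$ varies little between designs, so the main task is to maximize $\det\M_H$. Graph formulations are familiar for uncorrelated errors, where D-optimality amounts to maximizing the number of spanning trees; see Bailey and Cameron (2011). Here the adjacency matrix enters with the opposite sign.

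\section{A sharp determinant bound}

By a {\it clique} we always mean a complete graph on four vertices. The {\it chain} $C_k$ consists of $k$ disjoint cliques in a row and $k-1$ further vertices, called {\it joints}. The $i$th joint is adjacent to two vertices of the $i$th clique and two of the next, and no vertex is adjacent to two joints. Thus $C_k$ has $5k-1$ vertices. Define
$$
\Delta=z^3+2z^2-7z-4,\qquad \omega=\frac{\Delta+\sqrt{\Delta^2-64}}2,\qquad
\theta=\frac{16}{\omega^2},\qquad \kappa=\{(z-1)^2\omega\}^{1/5},
$$
and, for $t\ge4$,
\begin{equation}
k=\left\lfloor\frac{t+1}5\right\rfloor,\qquad
B_t=(z-1)^3(z+3)\,\kappa^{t-4}\,\frac{1-\theta^k}{1-\theta}.
\label{Bt}
\end{equation}

\begin{theorem}
Let $z\ge4$, and let $H$ be the neighbour graph of a design with $t\ge4$ treatments.

(i) We have $\det\M_H\le B_t$, with equality if and only if $H$ is a chain.

(ii) There is $\eta>0$, depending only on $z$, with the following property. For some integer $N\ge0$ we have $\det\M_H\le e^{-\eta N}B_t$, and at most $4N+1$ disjoint chains cover all but at most $5N$ vertices of $H$.
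\end{theorem}

To see why chains appear, suppose that $H$ is simple and has $T$ triangles. For fixed $t$ and large $z$,
\begin{equation}
\log\det(\M_H/z)=-(2t-2)z^{-2}+2Tz^{-3}+O(z^{-4}),
\label{series}
\end{equation}
and a chain has about $6t/5$ triangles. The expansion does not settle the question near $z=4$. The proof instead takes $H$ apart in steps and controls the Schur complement at each step.

The same repeating unit occurs in the connected 4-regular graphs of smallest spectral gap (Abdi and Ghorbani, 2020). Aharoni and Solt\'esz (2016) delete connected groups of cliques from a union of two Hamiltonian cycles in order to bound its independence number. Our deletions are similar in spirit, but no result of either paper is used.

\section{Construction of robust designs}

\subsection{Designs of period five}

Write $t=5k-1+j$ with $0\le j\le4$. The design $\X_*$ has the order $1,\ldots,t$ in block 1. Block 2 is obtained from this order by rearranging each group $5i+1,\ldots,5i+4$, for $i=0,\ldots,k-1$, as
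\begin{equation}
5i+2,\quad 5i+4,\quad 5i+1,\quad 5i+3.
\label{group}
\end{equation}
All other treatments keep their positions. When $j=0$ the neighbour graph is $C_k$. Figure \ref{fig} shows the case $k=3$.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|cccc|c|cccc|c|cccc|}\hline
Block 1&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\ \hline
Block 2&2&4&1&3&5&7&9&6&8&10&12&14&11&13\\ \hline
\end{tabular}
\caption{The design $\X_*$ for $t=14$. Treatments 5 and 10 are the joints.}
\label{fig}
\end{center}
\end{figure}

\subsection{Theoretical properties}

Put
$$
r=\frac{1+\sqrt{1-4\rho^2}}2,\qquad
\Lambda_t=\frac{(1+\alpha)^t\sigma^{2t}(\det\V)^2\,\one^\top\V^{-1}\one\,(z+4)^2}
{2\rho^{\,t-1}B_t\,\{(z+4)t+4\}}.
$$

\begin{theorem}
Let $0<\rho\le1/2$, $\alpha\ge0$ and $t=5k-1+j\ge4$ with $0\le j\le4$. Then
\begin{equation}
\frac{\Lambda_t}{1+8\rho^2/t}\ \le\ \min_{\X}\phi_D(\X)\ \le\ \phi_D(\X_*)\ \le\ r^{-j}\Lambda_t .
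\label{main}
\end{equation}
In particular $\mbox{\rm Eff}(\X_*)\ge r^j/(1+8\rho^2/t)$, and
\begin{equation}
\lim_{t\to\infty}\ \min_{\X}\phi_D(\X)^{1/t}=\frac{(1+\alpha)\sigma^2r^2}{\rho\,\kappa}.
\label{limit}
\end{equation}
\end{theorem}

The two ends of (\ref{main}) never differ by a factor of more than 24, and for $j=0$ their ratio tends to one. The gap in Theorem 2(ii) turns this into exact optimality.

\begin{theorem}
For each $0<\rho\le1/2$ there are constants $t_0$ and $N_0$, depending only on $\rho$, such that the following hold for all $\alpha\ge0$.

(i) If $t\equiv4\pmod5$ and $t\ge t_0$, then $\X_*$ is a D-optimal robust design. Up to relabelling the treatments and reversing a block, the D-optimal robust designs are exactly those obtained from $\X_*$ by reversing any collection of the groups (\ref{group}).

(ii) For every $t\ge4$, the neighbour graph of any D-optimal robust design contains at most $N_0$ disjoint chains that together cover all but at most $N_0$ treatments.
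\end{theorem}

Mann, Edwards and Zhou (2016) noticed in their NN examples that no pair of neighbours is repeated in the second block. Part (i) proves this for linear blocks and large $t\equiv4\pmod5$. It also shows that avoiding repeated pairs is far from sufficient for optimality.

\subsection{Applications}

\noindent{\bf Example 1} Take $t=49$ and $\rho=0.3$, where enumeration would involve $49!$ orders. Theorem 3 gives $\mbox{Eff}(\X_*)>0.985$. No search can therefore reduce $\phi_D^{1/t}$ by more than $0.03\%$.

\bigskip

\noindent{\bf Example 2} Table \ref{tab} compares (\ref{limit}) with two other limits. The best design for the LSE has loss $\{(1+\alpha)\sigma^2/2\}^t\det\V$ by Theorem 2 of Mann, Edwards and Zhou (2016), which gives the entry $r$. A randomized design has a neighbour graph that is locally a 4-regular tree. For $\rho<1/2$, the spectral law of McKay (1981) then gives the entry $r^2(1+3u^2)(1-u^2)$, where $u$ is the smaller root of $3u^2-zu+1=0$. The last entry of that row is the limit as $\rho\uparrow1/2$.

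\begin{table}[ht]
\caption{Limit of the $t$th root of the loss, divided by $(1+\alpha)\sigma^2/2$.}
\begin{center}
\begin{tabular}{l|cccc}\hline
$\rho$&0.2&0.3&0.4&0.5\\ \hline
LSE, best design&0.9583&0.9000&0.8000&0.5000\\
MGLSE, randomized design&0.9375&0.8507&0.7035&0.2963\\
MGLSE, best design&0.9353&0.8437&0.6882&0.2807\\ \hline
\end{tabular}
\end{center}
\label{tab}
\end{table}

\noindent{\bf Example 3} The threshold in Theorem 4(i) cannot be dropped. For $t=9$, use the order $1,3,5,7,2,8,6,4,9$ in block 2. No neighbours are repeated, and the two blocks have the same end treatments. By (\ref{series}) and (\ref{rankone}) below, the logarithm of the loss is smaller than that of $\X_*$ by $\rho^2/9+O(\rho^3)$. So $\X_*$ is not optimal for $t=9$ and small $\rho$.

\section{Conclusion}

For two linear blocks with positive NN correlation and the multiplicative neighbourhood, Theorem 3 shows how far the loss of the MGLSE can be reduced by the choice of run order. A single periodic order, which does not depend on $\rho$ or $\alpha$, attains the limit (\ref{limit}). It is exactly optimal for large $t\equiv4\pmod5$.

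We have not found the smallest $t_0$, nor the exact optimum in the other four residue classes. There Theorem 4(ii) confines the departures from the periodic pattern to a bounded number of places. Our argument does not cover the additive neighbourhood, more than two blocks, or blocks with several columns.

\section*{Appendix: Proofs}

\noindent{\bf Proof of Theorem 1:} Put $\V_j=\X_j^\top\V\X_j$ and ${\bf W}_j=\V_j^{-1}$, so that $\V_1+\V_2=\rho\M_H$. The nominal information matrix for $(\bmu,\beta_1)$ is $\sigma^{-2}{\bf F}$, where
$$
{\bf F}=\begin{pmatrix}{\bf W}_1+{\bf W}_2&({\bf W}_1-{\bf W}_2)\one\\
\one^\top({\bf W}_1-{\bf W}_2)&\one^\top({\bf W}_1+{\bf W}_2)\one\end{pmatrix}.
$$
Hence $\det Cov_0(\hat{\bmu}_M)=2\sigma^{2t}\one^\top\V^{-1}\one/\det{\bf F}$. We have ${\bf W}_1+{\bf W}_2={\bf W}_1(\V_1+\V_2){\bf W}_2$ and
$$
{\bf W}_1+{\bf W}_2-({\bf W}_1-{\bf W}_2)({\bf W}_1+{\bf W}_2)^{-1}({\bf W}_1-{\bf W}_2)=4(\V_1+\V_2)^{-1}.
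$$
Therefore $\det{\bf F}=4\rho^{t-1}(\det\V)^{-2}\det\M_H\ \one^\top\M_H^{-1}\one$, and (\ref{loss}) follows.

\bigskip

\noindent{\bf Notation for Theorem 2:} Throughout, $z\ge4$. For a multigraph $H$ with $|H|$ vertices let $L(H)=-\log\det(\M_H/z)$. Let $f_3$ and $f_4$ be the values of $L$ for a triangle and a clique. Put
$$
P=(z-1)(z+3),\qquad Y=z^2+z,\qquad c(s)=-\log(1-s/z),
$$
$$
s_1=\frac2{z+1},\qquad s_2=\frac2{z+1-2/z},\qquad s_3=\frac{2(z+1)}P,\qquad
\gamma_d=\frac{z+d-1}{(z-1)(z+d)}.
$$
The sequence $\gamma_0=1/z,\gamma_1,\gamma_2,\ldots$ is increasing and concave. The ratio $c(s)/s$ increases with $s$, so $c$ is superadditive. We often use
\begin{equation}
-\log(1-1/y)\ge1/(y-1/2),\qquad y>1.
\label{pade}
\end{equation}
With $k$ as in (\ref{Bt}), define
$$
\ell=\log\frac z\kappa,\qquad \tau=\frac5{6z^4},\qquad 4a_0=\ell+\tau,\qquad
4a_1=4\ell-f_4+\log\frac{1-\theta^k}{1-\theta}.
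$$
Direct substitution gives
\begin{equation}
5\ell-f_4=\log\frac{zP}\omega,\qquad \frac\Delta{zP}=1-\frac{2s_3}z,\qquad \omega=\Delta-\frac{16}\omega .
\label{ident}
\end{equation}
In particular $\ell>0$. Also $\Delta\ge z^3$, and so $\omega\ge0.99z^3$.

\begin{lemma}
The following hold for $z\ge4$ and $1\le k\le\infty$.
\begin{description}
\item{(a)} $\ell<2/(Y-2.75)$.
\item{(b)} $a_0\le a_1$, \ $2a_0<1/z^2$ \ and \ $2a_1<1/(z^2-4)$.
\item{(c)} $\ell+(2d-4)a_0<d/(Y-3)$ for $0\le d\le4$, \ and \ $\ell-2a_0<f_3/3$.
\item{(d)} $\ell+4a_1<c(4/z)$, \ $\ell<c(s_3)$ \ and \ $\ell+2a_1<c(s_3+1/z)$.
\item{(e)} $2a_1<-\log(1-\gamma_3^2)$, \ $a_0+a_1<-\log(1-\gamma_3\gamma_0)$ \ and \\ $2a_0+2a_1<-\log(1-s_3\gamma_2)$.
\item{(f)} $4\ell+4a_0<f_4-\log R$, where $g=1/\{z-9/(4z)\}$ and
$$R=\Bigl(1-\frac{2\gamma_1}{z-1}\Bigr)\Bigl(1-\frac{2g}{z+3}\Bigr).$$
\end{description}
\end{lemma}

\noindent{\bf Proof of Lemma 1:} (a) Let $U=z^2+1.1z-3.15$, so that $Y-2.75\le U\le1.1z^2$. We prove the stronger bound $\ell<2/U$. Since $(z-1)^2\Delta=z^5-10z^3+12z^2+z-4$ and $16(z-1)^2/\omega<2.3$,
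$$1-e^{-5\ell}<10(z^3-1.2z^2+0.23)/z^5.$$
The inequality $1-e^{-y}\ge y/(1+y/2+y^2/12)$ for $y\ge0$, together with $25/(3U)\le1.94/z$, gives
$$1-e^{-10/U}\ge10/(U+5+1.94/z).$$
The second bound exceeds the first when
$$0.1z^3-0.53z^2+0.05z+2.075>0.4255/z+0.4462/z^2 .$$
The left side increases from $0.195$ at $z=4$, and the right side is below $0.135$.

(b) Put $U_3=z^2+2z/3-1$ and $U_4=z^2+4z/3-3/2$. Then $f_3\ge3/U_3$ and $f_4\ge6/U_4$. Indeed, all four functions vanish at infinity, $-f_n'=n(n-1)/\{z(z-1)(z+n-1)\}$, and the comparisons of derivatives reduce to $(z/3-1)^2\ge0$ and $(2z/3-3/2)^2\ge0$. As $-\log(1-\theta)<17/z^6$, we get $4a_1<8/U-6/U_4+17/z^6$. Now
$$
\frac2{z^2-4}-\frac8U+\frac6{U_4}=\frac{48z^3-316z^2+274z+2223}{60(z^2-4)UU_4}>\frac{17}{z^6},
$$
because the numerator increases from 1335 and $(z^2-4)U_4\le1.09z^4$. This bounds $a_1$. The bound on $a_0$ follows from $2/z^2-2/U\ge2.5/(1.1z^4)>\tau$.

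For $a_0\le a_1$ we need only $3\ell\ge f_4+\tau$. By (\ref{ident}), $5\ell\ge f_4+c(2s_3)$, so it is enough to show $3c(2s_3)-2f_4\ge5\tau$. We have $f_4=c(1/z)+c(2/(z+1))+c(3/(z+2))$. Each argument is below $2s_3$, and their sum is at most $6/(z+1)$. Hence $f_4\le\frac32c(2s_3)P/(z+1)^2$, and
$$3c(2s_3)-2f_4\ge\frac{12\,c(2s_3)}{(z+1)^2}\ge\frac{48}{z(z+1)^3}>5\tau .$$

(c) The first inequality is linear in $d$ and is clear for $d=0$. For $d=4$ it reads $2\ell+\tau<4/(Y-3)$. This follows from (a), since $(Y-3)(Y-2.75)\le(Y-2.875)^2\le1.09^2z^4<1/\tau$. For the second inequality, $3\ell-6a_0<3/U-1.25/z^4\le3/U_3$, because $3(U_3-U)\le1.25$ and $UU_3>z^4$.

(d) First, $\ell+4a_1<2/(z^2+1)+2/(z^2-4)<4/(z^2-2)\le c(4/z)$. Next, $2z/s_3\le Y-3.2$ and $zs_3\ge1.8$. So (\ref{pade}) gives $c(s_3)\ge2/(Y-4.2)>\ell$ and
$$c(s_3+1/z)=c(s_3)-\log\Bigl(1-\frac1{z(z-s_3)}\Bigr)\ge\frac2{Y-4.2}+\frac1{z^2-2.3}.$$
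This exceeds $2/(Y-2.75)+1/(z^2-4)$, because
$$\frac{Y-4.2}{z^2-4}\cdot\frac{Y-2.75}{z^2-2.3}\le1.32\times1.26<\frac{2.9}{1.7}.$$

(e) Since $1/\gamma_3\le z-2/z$, the first two right sides are at least $1/(z^2-4)$ and $1/(z^2-2.5)$, and (b) suffices. For the third, use (\ref{ident}) and $\omega(1-\theta)=\sqrt{\Delta^2-64}\ge\Delta-33/\Delta$ to obtain
$$
e^{-4a_0-4a_1}\ge1-\frac{2s_3}z-\frac{\tau\Delta}{zP}-\frac{33}{zP\Delta}\ge1-\frac{2s_3}z-\frac{1.06+2.46}{Y^2}.
$$
Here we used $Y^2\Delta/(zP)\le Y(Y-4)\le(9z^2/8)^2$, $(z+1)^2/P\le25/21$ and $z/\Delta\le1/16$. Put $y=s_3\gamma_2$ and $y_0=2/Y$. Then $1\le y/y_0\le\frac{25}{21}\cdot\frac{10}9<\frac43$, so
$$
(1-y)^2=1-\frac{2s_3}z-y(2y_0-y)\le1-\frac{2s_3}z-\frac{32}{9Y^2}<e^{-4a_0-4a_1}.
$$

(f) By (\ref{ident}) and $P\ge21$,
$$e^{f_4-4\ell-4a_0}=\frac{e^{-\tau}\omega}{zP}\ge1-\frac{2s_3}z-\Bigl(\frac{17}{21}+\frac56\Bigr)\frac1{z^4}.$$
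Since $s_3=1/(z-1)+1/(z+3)$, expanding $R$ gives
$$
1-\frac{2s_3}z-R=\frac{2\gamma_1g}P\Bigl(1.25+\frac{0.75}z-\frac{4.5}{z^2}-\frac{4.5}{z^3}\Bigr)\ge\frac{32}{21z^4}\times1.08 .
$$
The result follows from $1.08\times32/21>17/21+5/6$.

\bigskip

\noindent{\bf Proof of Theorem 2:} We first evaluate the chains. Split each clique of $C_n$ into two pairs, so that each joint is attached to whole pairs. The differences within pairs give $2n$ eigenvalues $z-1$ of $\M_{C_n}$. On the orthogonal complement the matrix is tridiagonal. Its diagonal repeats $z+1,z+1,z$, and its squared off-diagonal entries repeat $4,2,2$. Its determinant $D_n$ therefore satisfies $D_{n+1}=\Delta D_n-16D_{n-1}$, with $D_0=0$ and $D_1=P$. Thus $D_n=P\omega^{n-1}(1-\theta^n)/(1-\theta)$ and $\det\M_{C_n}=B_{5n-1}$. It follows that
\begin{equation}
L(C_n)\ge\ell\,|C_n|-4a_1,\qquad n\le k.
\label{chain}
\end{equation}

From now on $H$ is any induced subgraph of the given neighbour graph. Then $\M_H$ is positive definite and all degrees $d_v$ are at most four. Moreover $H$ is {\it sparse}: any $n\ge1$ vertices span at most $2n-2$ edges. It follows that the cliques are induced and pairwise disjoint. Each clique vertex has at most one edge leaving its clique, and an outside vertex has at most two edges to a clique. An outside vertex adjacent to two vertices of a clique is an {\it ear} of that clique. An ear lies in no clique. Clique vertices and ears are {\it special} and have weight $a(v)=a_1$. Other vertices are {\it ordinary} and have weight $a(v)=a_0$. Define
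$$\Phi(H)=\ell\,|H|-\sum_v a(v)(4-d_v).$$
We delete vertices until none remain, always using the first applicable step below. We show that $L$ falls by at least as much as $\Phi$ each time.

Suppose that a single vertex $v$ lying in no clique is deleted. The other weights do not change, so $\Phi$ falls by
\begin{equation}
\ell-a(v)(4-d_v)+\sum_u({\bf A}_H)_{uv}\,a(u).
\label{drop}
\end{equation}
The value of $L$ falls by $c(s)$, where ${\bf n}$ is the adjacency vector of $v$ and
\begin{equation}
s={\bf n}^\top\M_{H-v}^{-1}{\bf n}=\max_{\bf x}\ (2{\bf x}^\top{\bf n}-{\bf x}^\top\M_{H-v}{\bf x}).
\label{var}
\end{equation}
This variational formula also shows that the inverse of a positive definite matrix dominates the inverse of any principal submatrix, padded with zeros.

When $H$ is simple, maximizing (\ref{var}) over vectors supported on a small piece gives the following values.
\begin{center}
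\begin{tabular}{ll}\hline
piece&value\\ \hline
one neighbour of $v$&$1/z$\\
one neighbour and an adjacent non-neighbour&$\gamma_1$\\
two adjacent neighbours&$s_1$\\
a triangle containing exactly two neighbours&$s_2$\\
a clique containing exactly two neighbours&$s_3$\\ \hline
\end{tabular}
\end{center}
Each maximizer is positive on neighbours of $v$ and negative on non-neighbours. Hence $s$ is at least the sum of the values of disjoint pieces, provided that every edge between two pieces joins a neighbour of $v$ to a non-neighbour.

\medskip

\noindent{\it Step 1: a vertex $v$ lies on a double edge.} Then $v$ is in no clique, and we delete it. The nonzero entries of ${\bf n}$ are $(2)$, $(2,1)$, $(2,2)$ or $(2,1,1)$. By sparsity ${\bf n}^\top{\bf A}_{H-v}{\bf n}$ is at most $0$, $4$, $0$ or $8$, respectively. In each case $s\ge({\bf n}^\top{\bf n})^2/{\bf n}^\top\M_{H-v}{\bf n}\ge4/z$. As (\ref{drop}) is at most $\ell+4a_1$, Lemma 1(d) applies. In the remaining steps $H$ is simple.

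\medskip

\noindent{\it Step 2: an ear $v$ of a clique $Q$ does not have two adjacent neighbours outside $Q$.} Delete $v$. The two neighbours of $v$ in $Q$ have no other edges leaving $Q$, so $s\ge s_3+(d_v-2)/z$. For $d_v=2$ and $d_v=3$, (\ref{drop}) is at most $\ell$ and $\ell+2a_1$, and Lemma 1(d) applies.

Let $d_v=4$, with non-adjacent neighbours $p,q$ outside $Q$. If both are ordinary, then
$$c(s)\ge c(s_3+1/z)+1/z^2>\ell+2a_1+2a_0,$$
as required. Otherwise, say, $p$ is a vertex or an ear of a clique $Q'$, and $Q'\ne Q$ by sparsity. There is a neighbour $w\in Q'$ of $p$ with no neighbour in $Q\cup\{v\}$. If $p$ is an ear, either of its neighbours in $Q'$ will do. If $p\in Q'$, then $q\notin Q'$, and at most two of the other three vertices of $Q'$ are adjacent to $Q$. The pieces $Q$, $\{q\}$ and $\{p,w\}$ give $s\ge s_3+1/z+\gamma_1$. Since
$$(z-s_3-1/z)/\gamma_1\le(z-2.8/z)(z-1/z)\le z^2-3.5,$$
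(\ref{pade}) yields $c(s)\ge c(s_3+1/z)+1/(z^2-4)>\ell+4a_1$.

\medskip

\noindent{\it Step 3: $H$ contains a clique.} Link two cliques whenever they share an ear. A clique has at most two ears. A cycle of $n$ links would span $10n$ edges on $5n$ vertices, which is impossible. So a maximal linked family of cliques, with its shared ears, is a chain $C$, and $C$ is induced by sparsity. Delete $C$ and put $H'=H-C$. If $C$ is a component, (\ref{chain}) is all that is needed.

Otherwise, edges leave $C$ only from its one or two end cliques. For an end clique $Q$, a vertex $i\in H'$ with $m_i\ge1$ neighbours in $Q$ has one of three types.
\begin{description}
\item{E:} $m_i=2$. Since Step 2 does not apply, $i$ has two further neighbours, which are adjacent. If one lay in a clique, the other would lie in the same clique, and $i$ would be a joint of $C$. So neither lies in a clique, and $i$ is ordinary and of degree two in $H'$.
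\item{K:} $m_i=1$ and $i$ lies in a clique.
\item{O:} $m_i=1$ and $i$ lies in no clique. Then $i$ is ordinary. Indeed, if it were an ear of another clique, its two further neighbours would be adjacent, and both would lie in $Q$.
\end{description}
The fall in $\Phi$ is $\ell|C|-4a_1$ plus one term for each such pair $(Q,i)$. The term is
\begin{equation}
2a_0+2a_1\ \mbox{ for type E},\qquad 2a_1\ \mbox{ for type K},\qquad a_0+a_1\ \mbox{ for type O}.
\label{need}
\end{equation}

Let ${\bf G}=\M_{H'}^{-1}$. For $T\subseteq C$ let ${\bf E}_T$ be the adjacency matrix between $T$ and $H'$, and put
$$J(T)=-\log\frac{\det(\M_T-{\bf E}_T{\bf G}{\bf E}_T^\top)}{\det\M_T}
=-\log\det({\bf I}-{\bf E}_T^\top\M_T^{-1}{\bf E}_T{\bf G}).$$
The fall in $L$ is $L(C)+J(C)$. The second expression increases with $T$, by the remark after (\ref{var}). Distinct end cliques are not adjacent, so Fischer's inequality in the first expression gives $J(C)\ge\sum_QJ(Q)$, summed over the end cliques.

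Fix $Q$, and let ${\bf G}_Q$ be the submatrix of ${\bf G}$ on the vertices with $m_i\ge1$. Since $\M_Q=(z-1){\bf I}+\one\one^\top$, we have $J(Q)=-\log\det({\bf I}-{\bf S}{\bf G}_Q)$, where
$${\bf S}=\frac1{z-1}\Bigl({\rm diag}(m_i)-\frac{{\bf m}{\bf m}^\top}{z+3}\Bigr).$$

Suppose first that two vertices $i,j$ of type E have a common neighbour in $H'$. Then $C=Q$, and $\Phi$ falls by $4\ell+4a_0$. By sparsity, the triangles of $H'$ at $i$ and $j$ share exactly one vertex, and their union is induced. Using this subgraph, ${\bf G}_Q$ dominates the matrix with eigenvectors $(1,-1)$ and $(1,1)$ and eigenvalues
$$\gamma_1\qquad\mbox{and}\qquad\Bigl(z-\frac{3z-4}{z^2-2}\Bigr)^{-1}\ge g .$$
The corresponding eigenvalues of ${\bf S}$ are $2/(z-1)$ and $2/(z+3)$. So $J(Q)\ge-\log R$, and Lemma 1(f) applies.

In every other case put $g_i=\gamma_2,\gamma_3,\gamma_0$ for types E, K, O. We claim that
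\begin{equation}
J(Q)\ge-\sum_i\log(1-S_{ii}g_i).
\label{claim}
\end{equation}
Since $S_{ii}=s_3,\gamma_3,\gamma_3$ for the three types, the step then follows from (\ref{chain}), (\ref{need}) and Lemma 1(e).

Let $\boldsymbol{\Gamma}={\rm diag}(g_i)$ and
$$\pi_i=\Bigl(\frac{z-1}{m_i}-g_i\Bigr)^{-1}>0,\qquad \nu=\frac{z+3-\sum_i m_i}{z-1}\ge1 .$$
Then ${\bf S}^{-1}-\boldsymbol{\Gamma}={\rm diag}(1/\pi_i)+\one\one^\top/\nu$ is positive definite. By concavity of $\log\det$,
$$J(Q)\ge-\log\det({\bf I}-{\bf S}\boldsymbol{\Gamma})+{\rm trace}\{({\bf S}^{-1}-\boldsymbol{\Gamma})^{-1}({\bf G}_Q-\boldsymbol{\Gamma})\}.$$
The first term is at least the right side of (\ref{claim}), by Hadamard's inequality. The trace, multiplied by $\nu+\sum_i\pi_i$, equals
\begin{equation}
\nu\sum_i\pi_i(G_{ii}-g_i)+\sum_{i<j}\pi_i\pi_j(R_{ij}-g_i-g_j),
\label{trace}
\end{equation}
where $R_{ij}=G_{ii}+G_{jj}-2G_{ij}$. It remains to show that (\ref{trace}) is nonnegative.

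For a set $W$ of $d$ neighbours of $i$ in $H'$, let ${\bf x}_i=\gamma_d\{{\bf e}_i-\one_W/(z+d-1)\}$, where ${\bf e}_i$ and $\one_W$ are indicator vectors. As $H'$ is simple, ${\bf x}_i^\top\M_{H'}{\bf x}_i\le\gamma_d$. The variational formula gives $G_{ii}\ge\gamma_d$, so $G_{ii}\ge g_i$ for every type. If $i$ and $j$ are adjacent, then $R_{ij}\ge2/(z-1)\ge g_i+g_j$. If they are not, suppose that they have $d$ and $d'$ neighbours which are not common to both. Form ${\bf x}_i$ and ${\bf x}_j$ from these neighbours. Then ${\bf x}_i^\top\M_{H'}{\bf x}_j\ge0$, and the test vector ${\bf x}_i-{\bf x}_j$ gives $R_{ij}\ge\gamma_d+\gamma_{d'}$.

Non-adjacent pairs of types EE, EK and KK have no common neighbour, and pairs OO need no neighbours. So a negative term in (\ref{trace}) involves one vertex $j$ of type O and one vertex $i$ of type E or K, with $n\ge1$ common neighbours. Put $h_j=G_{jj}-\gamma_0\ge\gamma_n-\gamma_0$. For $i$ of type E, concavity of $\gamma_d$ gives
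$$\pi_i(g_i+g_j-R_{ij})\le\pi_i(\gamma_2-\gamma_{2-n})\le\pi_ih_j\le\tfrac9{11}h_j .$$
For $i$ of type K we have $n=1$, because $j$ is not an ear. Hence
$$\pi_i(g_i+g_j-R_{ij})\le\pi_i(\gamma_3-\gamma_2)\le z\pi_i\,\frac{z+1}{(z+2)(z+3)}\,h_j\le\tfrac{28}{19}\cdot\tfrac5{42}\,h_j=\tfrac{10}{57}h_j .$$
Since $\sum_im_i\le4$, a given $j$ is paired with at most one vertex of each of the types E and K, or with at most three of type K. Both $9/11+10/57$ and $30/57$ are less than one. The term $\nu\pi_jh_j$ in (\ref{trace}) therefore covers all the negative terms involving $j$. This proves (\ref{claim}).

\medskip

\noindent{\it Step 4: small configurations.} Now $H$ has no clique and all vertices are ordinary. By (\ref{drop}) and Lemma 1(c), we may delete $v$ whenever $c(s)\ge d_v/(Y-3)$. From (\ref{pade}),
$$
c(1/z)\ge\frac1{Y-3},\qquad c(s_2)\ge\frac2{Y-3},\qquad c(s_1+1/z)\ge\frac3{Y-3},\qquad c(s_4)\ge\frac4{Y-3},
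$$
where $s_4=4/(z+1-1/z)\le s_1+s_2$. A {\it wheel} is a 4-cycle, its rim, together with a hub adjacent to the four rim vertices. We make a deletion in each of the following cases.
\begin{description}
\item{(1)} A vertex $v$ lies in no triangle, or lies in exactly one and has $d_v\ge3$. Then $s\ge d_v/z$ or $s\ge s_1+(d_v-2)/z$, respectively. Delete $v$.
\item{(2)} A vertex $v$ has adjacent neighbours $u,u'$ with another common neighbour, and no other neighbour of $v$ is adjacent to $u$ or $u'$. For $d_v=2,3,4$ we get $s\ge s_2$, $s_2+1/z$, $s_2+s_1$. Delete $v$.
\item{(3)} A rim vertex $v$ of a wheel has a fourth edge, which lies in no triangle. On the rest of the wheel use the best multiple of the vector with entries $1$ at the three neighbours of $v$ and $-3/z$ at the opposite vertex. This gives $s\ge3/(z+4/3-3/z)+1/z\ge s_4$. Delete $v$.
\item{(4)} A component is a wheel. Delete it. Its value of $\Phi$ is $5\ell-4a_0<4\ell$, and its value of $L$ is
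$$c\Bigl(\frac4z\Bigr)+c\Bigl(\frac4{z+2}\Bigr)\ge\frac4{z^2-2}+\frac4{z^2+2z-2}\ge\frac8{Y-2.75}>4\ell .$$
\end{description}

We check that one of (2)--(4) applies if some edge lies in two triangles. Assume that (2) does not. Let $H_0$ be the union of all triangles that share an edge with another triangle. Any triangle with an edge in $H_0$ lies in $H_0$. By sparsity, some vertex $v$ has degree at most three in $H_0$. Degree two would give (2). So the neighbours of $v$ in $H_0$ form an induced path $p,u,q$, there being no clique.

The only common neighbour of $p$ and $v$ is $u$. Since (2) fails at $p$, the vertices $p$ and $u$ have a common neighbour $w\ne v$. The same holds for $q$ and $u$, with the same $w$ because $d_u\le4$. We have found a wheel with hub $u$. By sparsity it is induced, and an outside vertex has at most two neighbours in it. If an edge leaving the wheel lay in a triangle, its outer end would be adjacent to two consecutive rim vertices and would satisfy (2). Hence (3) or (4) applies.

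\medskip

\noindent{\it Step 5: no earlier step applies.} Every vertex now has degree two and lies in one triangle, or has degree four and lies in two edge-disjoint triangles. Delete all of them. We have
$$L(H)=\sum_v\int_z^\infty\Bigl\{[(\zeta{\bf I}+{\bf A}_H)^{-1}]_{vv}-\frac1\zeta\Bigr\}\,d\zeta .$$
Bound each diagonal entry using the subgraph on $v$ and its neighbours. A vertex of degree two contributes at least $f_3/3>\ell-2a_0$. For degree four the integrand is at least
$$\frac4{\zeta(\zeta^2+\zeta-4)}\ge\frac{2(2\zeta+1)}{(\zeta^2+\zeta-3)^2},$$
since $\zeta^3-3\zeta^2-8\zeta+18>0$ for $\zeta\ge4$. The contribution is thus at least $2/(Y-3)>\ell$.

\medskip

Let $N$ count the deletions other than those of a chain forming a component, with each vertex in Step 5 counted once. Each counted deletion makes $L$ fall by strictly more than $\Phi$. The margins come from finitely many strict inequalities in $z$, which remain strict when $a_1$ takes its largest value, at $k=\infty$. So each margin is at least some $\eta=\eta(z)>0$.

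The original neighbour graph has $\sum_v(4-d_v)=4$, and all weights are at most $a_1$. Hence $L(H)\ge t\ell-4a_1+\eta N$, which is $\det\M_H\le e^{-\eta N}B_t$. That graph is connected, and a counted deletion raises the number of components by at most three. There are therefore at most $3N+1$ uncounted deletions. A counted deletion removes a chain or at most five vertices, which proves (ii). If $N=0$ then $H$ is a chain, and (i) follows.

\bigskip

\noindent{\bf Proof of Theorem 3:} Let $\bdelta$ have entries $4-d_v$. They lie in $\{0,1,2\}$ and sum to four. From $\M_H\one=(z+4)\one-\bdelta$ we get
\begin{equation}
(z+4)^2\,\one^\top\M_H^{-1}\one=(z+4)t+4+\bdelta^\top\M_H^{-1}\bdelta .
\label{rankone}
\end{equation}
Adding a vertex with adjacency vector $\bdelta$ gives a 4-regular multigraph, whose matrix $\M$ is positive semi-definite. So $\bdelta^\top\M_H^{-1}\bdelta\le z$. For $z>4$ it is also at most $8/(z-4)$. Using the first bound for $z^2\le30$ and the second otherwise, it is at most $30/z$. Theorem 1 now gives
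\begin{equation}
\phi_D(\X)=\frac{\Lambda_t}{1+\xi}\cdot\frac{B_t}{\det\M_H},\qquad 0\le\xi\le\frac{8\rho^2}t,
\label{ratio}
\end{equation}
and the lower bound follows from Theorem 2. So does the upper bound when $j=0$.

Let $r_n$ be the ratio of the determinants of the NN correlation matrices of orders $n$ and $n-1$. Then $r_1=1$ and $r_n=1-\rho^2/r_{n-1}$, so $r_n$ decreases to $r$. Appending treatment $n$ to the end of both blocks multiplies $\det\M_H$ by
$$\min_{x_n=1}{\bf x}^\top(\V_1+\V_2){\bf x}/\rho\ \ge\ zr_n\ \ge\ \kappa r .$$
Since $B_t=\kappa^jB_{5k-1}$, the upper bound holds for every $j$.

Finally $(\det\V)^{1/t}\to r$ and $B_t^{1/t}\to\kappa$. The eigenvalues of $\V$ lie between $1-\cos\{\pi/(t+1)\}$ and $2$, so $(\one^\top\V^{-1}\one)^{1/t}\to1$. This gives (\ref{limit}).

\bigskip

\noindent{\bf Proof of Theorem 4:} (i) Take $t_0=8\rho^2/\eta$. By (\ref{loss}) and (\ref{ratio}), all designs with neighbour graph $C_k$ have the same loss, which is at most $\Lambda_t$. Any other design has $N\ge1$, so its loss is at least $\Lambda_te^\eta/(1+8\rho^2/t)>\Lambda_t$.

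It remains to list the designs with graph $C_k$. The joints are cut vertices, so each block runs through the cliques one at a time, in the same or the opposite order. Label the treatments along block 1. The edges of the clique $\{5i+1,\ldots,5i+4\}$ not used by block 1 form the path (\ref{group}), which block 2 must follow in one of its two directions. Conversely, every choice of directions gives $C_k$.

(ii) For an optimal design, (\ref{main}) and (\ref{ratio}) give $e^{\eta N}\le r^{-4}(1+8\rho^2/t)\le24$. By Theorem 2(ii) we may take $N_0=1+5\eta^{-1}\log24$.

\vspace{0.2in}

\noindent {\Large \bf References}
{\small
\begin{description}

\item Abdi, M. and Ghorbani, E. (2020). Quartic graphs with minimum spectral gap. arXiv:2008.03144.

\item Aharoni, R. and Solt\'esz, D. (2016). Independent sets in the union of two Hamiltonian cycles. arXiv:1609.09746.

\item Bailey, R.A. and Cameron, P.J. (2011). Using graphs to find the best block designs. arXiv:1111.3768.

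\item Kiefer, J. and Wynn, H.P. (1981). Optimum balanced block and Latin square designs for correlated observations. {\em Annals of Statistics}, 9, 737-757.

\item Kunert, J. (1987). Neighbour balanced block designs for correlated errors. {\em Biometrika}, 74, 717-724.

\item Mann, R.K., Edwards, R. and Zhou, J. (2016). Robust designs for experiments with blocks. arXiv:1605.08473.

\item Martin, R.J. and Eccleston, J.A. (1991). Optimal incomplete block designs for general dependence structures. {\em Journal of Statistical Planning and Inference}, 28, 67-81.

\item McKay, B.D. (1981). The expected eigenvalue distribution of a large regular graph. {\em Linear Algebra and its Applications}, 40, 203-216.

\item Ou, B. and Zhou, J. (2009). Minimax robust designs for field experiments. {\em Metrika}, 69, 45-54.

\item Uddin, N. and Morgan, J.P. (1997). Universally optimal designs with blocksize $p\times2$ and correlated observations. {\em Annals of Statistics}, 25, 1189-1207.

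\item Wiens, D.P. and Zhou, J. (2008). Robust estimators and designs for field experiments. {\em Journal of Statistical Planning and Inference}, 138, 93-104.

\item Williams, R.M. (1952). Experimental designs for serially correlated observations. {\em Biometrika}, 39, 151-167.

\end{description}
}

\end{document}
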